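# Estimation When N Equals One and Carryover Never Decays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of N-of-1 experiments usually assume that the effect of a treatment fades. We determine the cost of dropping this assumption in the linear convolution model of Liang and Recht. The experiment has $T$ coin-flip treatments, $T$ unknown impulse response coefficients, and $T$ bounded adversarial errors. When the coefficients are only bounded, or even grow polynomially, the minimax mean squared error of any fixed lagged effect has order exactly $\log T/T$. Among power-law envelopes, the logarithm appears at the threshold of square summability. We also determine how much of the impulse response the experiment reveals. For bounded coefficients, the first $\alpha T$ lags have minimax average squared error $T^{-(1-\alpha)+o(1)}$. The estimators divide outcomes by treatments along a contour that avoids the zeros of the treatment polynomial. The same zeros drive the lower bounds.

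## 1 Introduction

An experiment on one individual can randomize only over time, so every outcome is exposed to all earlier treatments. The usual remedy is to assume that old treatments stop mattering. This is reasonable for a drug that the body clears. It is harder to defend for training, habit formation, or any intervention that leaves a lasting change.

Liang and Recht [12] model outcomes as the convolution of the treatment path with an impulse response $g$, plus an error that is oblivious to the randomization. Their method-of-moments estimator is unbiased for every $g$. For the immediate effect $g_0$, however, its variance is at least
$$\frac1T\sum_{t=1}^{T-1}\Big(1-\frac tT\Big)g_t^2 .$$
When $|g_t|=1$ for all $t$, this tends to $1/2$.

What does lasting carryover cost the best possible estimator? One might expect the problem to be hopeless. Each new observation brings one new coefficient and one new error, so there are always twice as many unknowns as data points.

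We show that for short-term effects the cost is exactly one logarithm, and that for long-term effects it grows exponentially with the lag. We first state the rates and construct the estimator. We then bound its risk using only the randomization, and finish with matching lower bounds.

### 1.1 Foundational Related Work

**Causal inference.** Bojinov and Shephard [3] developed randomization inference for time series experiments. Liang and Recht [12] introduced the setting used here, and justify their variance estimator under exponential decay. Lin and Ding [13] allow nonlinear outcomes with summable lagged effects. Guo and Liang [7] optimize the design for responses of fixed finite length.

**System identification.** Oymak and Ozay [15] analyze least squares for strictly stable systems. Simchowitz, Boczar and Recht [17] and Bakshi, Liu, Moitra and Yau [1] reach marginally stable systems by learning an autoregressive filter that cancels the persistent modes. These are the closest earlier results, and we compare with them in Section 2.4.

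**Deconvolution and random power series.** Dividing the transform of the output by that of the input gives the empirical transfer function estimate [14]. Damping a sequence exponentially, so that linear convolution becomes nearly circular, is a standard numerical device [2, 9]. Contours on which an analytic function stays large go back to Cartan's minimum modulus estimate [11] and to Carleson [4]. The local picture of zeros behind our argument is that of random power series near the unit circle [10, 16]. What we add is a choice of contour that is smooth in the assignment, which lets randomization cancel adversarial errors, together with the lower bounds.

## 2 Treatment Effects without Decay: Estimands and Estimators

### 2.1 Estimands and Minimax Rates

Write $[T]=\{0,\dots,T-1\}$, and let $u_k$ be the $k$th standard basis vector. The treatments $x_t$ are independent Bernoulli$(1/2)$ variables, and $z_t=2x_t-1$. We observe $x$ and
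$$y_t=\sum_{k=0}^t g_kx_{t-k}+e_t,\qquad t\in[T].$$
In matrix form, $y=\mathcal T_xg+e$ with $\mathcal T_x$ lower triangular Toeplitz. The vectors $g$ and $e$ are deterministic. The estimands are $\tau(q)=\langle q,g\rangle$, which include the immediate, cumulative and flip effects of [12].

Let $\Theta(b,\sigma)=\{(g,e):\|g\|_\infty\le b,\ \|e\|_\infty\le\sigma\}$ and $S=Tb^2/\sigma^2$. Taking infima over all estimators, define
$$\mathcal R(q)=\inf_{\hat\tau}\sup_{\Theta(b,\sigma)}\mathbb E\big(\hat\tau-\tau(q)\big)^2,\qquad 
\bar{\mathcal R}(K)=\inf_{\hat g}\sup_{\Theta(b,\sigma)}\frac1K\sum_{k<K}\mathbb E(\hat g_k-g_k)^2 .$$

**Theorem 1 (Short-Term Effects).** *Fix a finitely supported $q\ne0$ and $a>-1/2$, and let $b=\sigma T^a$. As $T\to\infty$, with constants depending only on $q$ and $a$,*
$$\mathcal R(q)\asymp\frac{\sigma^2\log T}{T}.$$

**Theorem 2 (Long-Term Effects).** *Fix $a>-1/2$ and $\alpha\in(0,1]$, and let $b=\sigma T^a$. Then*
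$$\bar{\mathcal R}(\lceil\alpha T\rceil)=\sigma^2\,T^{-1+(1+2a)\alpha+o(1)} .$$

For bounded responses ($a=0$), any initial fraction $\alpha<1$ of the response can therefore be recovered consistently. For growing responses, the horizon of consistent recovery is $\alpha=1/(1+2a)$.

**Corollary 3 (Decay Threshold).** *In the definition of $\mathcal R(q)$, replace the constraint on $g$ by $|g_t|\le\sigma(1+t)^a$. For fixed finitely supported $q\neq0$, the risk has order $\sigma^2/T$ if $a<-1/2$, and order $\sigma^2\log T/T$ if $a>-1/2$.*

### 2.2 Convolutions on an Annulus

Let $G,E,X,Z,U$ be the generating polynomials of $g,e,x,z,\mathbf 1\in\mathbb R^T$. Thus $2X=Z+U$ and $U(\zeta)=(1-\zeta^T)/(1-\zeta)$. Extend the outcomes by repeating the last one:
$$Y(\zeta)=\sum_{t<T}y_t\zeta^t+\frac{y_{T-1}\zeta^T}{1-\zeta}=GX+E+\Delta. \tag{1}$$
This equation defines the truncation term $\Delta$, which contains only powers $\zeta^t$ with $t\ge T$.

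Near the circle $|\zeta|=e^{-1/n}$, the term $\Delta$ is damped by about $e^{-T/n}$, while about $n$ observations keep substantial weight. This suggests reading $g$ from $Y/X$ on that circle, with $n$ of order $T/\log T$. The obstacle is that $X$ has on the order of $n$ zeros nearby.

Fix integers $L\ge200$ and $n\in[\sqrt T,T]$. Put $N=Ln$ and $\delta=6\pi/L<0.1$. Constants $c,C>0$ may depend on $L$ and on their subscripts, and $T$ is sufficiently large throughout. For $j$ modulo $N$, introduce the local coordinate
$$\zeta_j(\xi)=\exp\Big(-\frac1n+\frac{2\pi i(j+\xi)}{N}\Big).$$
It maps $|\xi|\le3$ into the annulus $\mathbb A=\{|\zeta|=e^{-s/n}:|s-1|\le\delta\}$. We call the image of $|\xi|<2$ *cell $j$*.

Write $\|f\|=\sup_{|\xi|<2}|f(\xi)|$, and let $\operatorname{av}_s$ denote the average over the circle $|\zeta|=e^{-s/n}$. For $F$ holomorphic near $\mathbb A$, set
$$[F]_j=\|F\circ\zeta_j\|,\qquad \|F\|_{(p)}^p=\frac1N\sum_j[F]_j^p .$$
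By subharmonicity, $[F]_j^p\le\pi^{-1}\iint_{|\xi|<3}|F\circ\zeta_j|^p$. These discs have bounded overlap, so
$$\|F\|_{(p)}^p\le C\max_{|s-1|\le\delta}\operatorname{av}_s|F|^p,\qquad p=1,2. \tag{2}$$
In particular, Parseval's identity gives $\|E\|_{(2)}\le C\sigma\sqrt n$.

On $\mathbb A$ we have $|\zeta^T|<1/2$ and $|1-\zeta|\ge0.5/n$. Each cell has diameter below $0.13/n$. Hence
$$|1-\zeta|^{-1}\le2|U(\zeta)|,\quad\text{and $|U|$ varies by a bounded factor on each cell.} \tag{3}$$

### 2.3 Estimation from Random Contours

Let $I=[0.6,0.9]$. For a bounded holomorphic $f\not\equiv0$ on $|\xi|<2$, define
$$m_\rho(f)=\min_{|\xi|=\rho}|f(\xi)|,\qquad m(f)=\max_{\rho\in I}m_\rho(f),\qquad \Lambda(f)=\frac{1+\|f\|}{m(f)},$$
and put $\Lambda(0)=\infty$. Note that $\Lambda(f)\ge\max(1,1/\|f\|)$. Define a probability density $\kappa$ on $I$ by
$$\omega_\rho(f)=\Big(\frac1{2\pi}\int_0^{2\pi}|f(\rho e^{i\theta})|^{-2}d\theta\Big)^{-4},\qquad \kappa_\rho(f)=\frac{\omega_\rho(f)}{\int_I\omega_{\rho'}(f)\,d\rho'} .$$
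This density vanishes at the radii that meet a zero of $f$. At those radii we read $\kappa_\rho(f)/f(\xi)$ as zero.

The normalized treatment polynomial on cell $j$ is
$$f_j=2n^{-1/2}X\circ\zeta_j=\nu_j+\mu_j,\qquad \nu_j=n^{-1/2}Z\circ\zeta_j,\quad \mu_j=n^{-1/2}U\circ\zeta_j .$$
Write $\Lambda_j=\Lambda(f_j)$, and let $\Omega$ be the event $\{\max_j\Lambda_j\le n^{1/4}\}$. It depends only on the assignment.

On $\Omega$, draw independent radii $\rho_j$ with densities $\kappa_\rho(f_j)$, and extend them $N$-periodically. Place a circle of radius $\rho_j$ at each integer $j$ of the complex plane. Consecutive circles meet at exactly one point of the upper half-plane. Follow the upper arc of each circle from its meeting point with the previous circle to its meeting point with the next.

Under $\zeta_0$, one period of this path becomes a closed curve $\Gamma\subset\mathbb A$. It winds once around the origin and almost surely avoids the zeros of $X$. Average over the radii:
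$$\mathcal D[F]=\mathbb E_\rho\,\frac1{2\pi i}\oint_\Gamma\frac{F(\zeta)}{X(\zeta)}\frac{d\zeta}\zeta .$$
Each arc depends on only three radii, so $\mathcal D[F]$ is a sum of $N$ four-dimensional integrals. By Cauchy's theorem,
$$\mathcal D[XF]=\text{the constant Laurent coefficient of }F. \tag{4}$$

Our estimators are
$$\hat g_k=1_\Omega\operatorname{Re}\mathcal D[\zeta^{-k}Y],\qquad \hat\tau(q)=1_\Omega\operatorname{Re}\mathcal D[\Phi_qY],\qquad \Phi_q(\zeta)=\sum_kq_k(\zeta^{-k}-\zeta).$$
Both are linear in $y$. The term $-\zeta$ does not change the estimand, because $G$ has no negative powers. It makes $\Phi_q(1)=0$, which controls the bias caused by the nonzero mean of the treatments.

### 2.4 Connection to Existing Approaches

**Moment estimators.** The variance formula of [12] contains a term of order $\|g\|_2^2/T$. In Theorem 8 below, $\|g\|_2^2$ is multiplied by $e^{-T/n}$, so it affects the risk only through the choice of $n$.

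**Prefiltering.** The guarantees of [17] depend on the phase rank or the observability of a state-space realization. Those of [1] depend polynomially on its dimension and conditioning. A generic $g$ in our class needs about $T/2$ states, so these guarantees give no rate here. Those papers do allow process noise that accumulates, which our bound on $e$ excludes. Theorem 1 also shows that the parametric rate is unattainable without further structure.

## 3 Upper Bounds

### 3.1 Conditioning of the Contour

We need two lemmas, both proved in the appendix. The first says that every cell is very likely to offer a good circle.

**Lemma 4 (Conditioning).** *For every $p\ge1$ and every $j$, we have $\mathbb E\|\nu_j\|^p\le C_p$, and $\mathbb P(\Lambda_j>s)\le C_ps^{-p}$ for $1\le s\le n$. Consequently,*
$$\mathbb E[1_\Omega\Lambda_j^p]\le C_p,\qquad \mathbb P(\Omega^c)\le C_pT^{-p}.$$

The second says that the choice of circle is smooth. Derivatives are taken in the real Banach space with norm $\|\cdot\|$.

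**Lemma 5 (Smoothness).** *Let $\rho\in I$ and $|\xi|=\rho$. The maps $f\mapsto\kappa_\rho(f)$ and $f\mapsto\kappa_\rho(f)/f(\xi)$ are $C^2$ on $\{f\not\equiv0\}$. Their values and first two derivatives are bounded by $C\Lambda(f)^{30}$. Moreover, $\kappa_\rho(f)/|f(\xi)|\le C\Lambda(f)^9/\|f\|$.*

Since $m$ is 1-Lipschitz, we also have
$$\|\tilde f-f\|\le\frac1{2\Lambda(f)}\quad\Longrightarrow\quad\Lambda(\tilde f)\le3\Lambda(f). \tag{5}$$

### 3.2 Oblivious Errors

Taking absolute values inside the contour integral bounds $\mathcal D[E]$ only by a quantity of order $\sigma$. Randomization gains a factor $n^{-1/2}$.

**Proposition 6 (Second Moment).** *For deterministic $F$ holomorphic near $\mathbb A$, let $\chi(z)=1_\Omega\operatorname{Re}\mathcal D[F]$. Then*
$$\mathbb E\chi^2\le\frac C{n^2}\Big(\|F\|_{(2)}^2+\|UF\|_{(1)}^2\Big).$$

*Proof.* Write $\mathbf f_j=(f_{j-1},f_j,f_{j+1})$, with the maximum norm, and $\bar\Lambda_j=\max(\Lambda_{j-1},\Lambda_j,\Lambda_{j+1})$. Since $d\zeta/(2\pi i\zeta)=d\xi/N$, on $\Omega$ we have
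$$\chi=\frac2{N\sqrt n}\sum_j\Psi_j(\mathbf f_j),$$
where
$$\Psi_j(f_-,f,f_+)=\operatorname{Re}\int_{I^3}\kappa_{\rho_-}(f_-)\,\kappa_{\rho_+}(f_+)\int_{\gamma}F(\zeta_j(\xi))\frac{\kappa_\rho(f)}{f(\xi)}\,d\xi\;d\rho_-\,d\rho\,d\rho_+ .$$
Here $\gamma$ is the arc of $|\xi|=\rho$ determined by the three radii.

Each $\Psi_j$ is a deterministic odd function. By Lemma 5 and (5), its value and first two derivatives are at most $C[F]_j\bar\Lambda_j^{90}$ within distance $1/(2\bar\Lambda_j)$ of $\mathbf f_j$. Put
$$B^2=\frac1N\sum_j[F]_j^2\,\bar\Lambda_j^{180},\qquad\text{so that}\qquad\mathbb E[1_\Omega B^2]\le C\|F\|_{(2)}^2 .$$
We always have $|\chi|\le Cn^{22}\|F\|_{(2)}$. By Lemma 4, assignments outside $\Omega$ therefore contribute negligibly to both calculations below.

*Variance.* Let $z^{(t)}$ be $z$ with coordinate $t$ flipped. The flip changes $f_j$ by $-2z_tn^{-1/2}\zeta_j^t$, whose norm is at most $2n^{-1/2}e^{-t/(2n)}$. On $\Omega$ this is below $1/(2\bar\Lambda_j)$. If $z$ and $z^{(t)}$ both lie in $\Omega$, Taylor's theorem gives
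$$\big|\chi(z^{(t)})-\chi(z)+2z_t\,\ell(\zeta^t)\big|\le Cn^{-3/2}e^{-t/n}B, \tag{6}$$
where $\ell$ is the real-linear functional
$$\ell(P)=\frac2{Nn}\sum_j\nabla\Psi_j(\mathbf f_j)\big[P\circ\zeta_{j-1},\,P\circ\zeta_j,\,P\circ\zeta_{j+1}\big].$$
For real $\beta$, Cauchy–Schwarz and (2) give $|\ell(\sum_t\beta_t\zeta^t)|\le CB\|\beta\|_2/n$. By duality, $\sum_t\ell(\zeta^t)^2\le CB^2/n^2$. The squares of the right side of (6) also sum to at most $CB^2/n^2$. The Efron–Stein inequality [5] now yields
$$\operatorname{var}\chi\le\frac14\sum_t\mathbb E\big(\chi(z^{(t)})-\chi(z)\big)^2\le\frac{C\|F\|_{(2)}^2}{n^2}.$$

*Mean.* Put $\boldsymbol\mu_j=(\mu_{j-1},\mu_j,\mu_{j+1})$. Replacing $z$ by $-z$ replaces $\mathbf f_j$ by $-(\mathbf f_j-2\boldsymbol\mu_j)$. If $z$ and $-z$ both lie in $\Omega$, oddness gives
$$\chi(z)+\chi(-z)=\frac2{N\sqrt n}\sum_j\big\{\Psi_j(\mathbf f_j)-\Psi_j(\mathbf f_j-2\boldsymbol\mu_j)\big\}.$$
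The $j$th difference has absolute value at most
$$C[F]_j\,\|\boldsymbol\mu_j\|\,\big(\bar\Lambda_j(z)+\bar\Lambda_j(-z)\big)^{91}.$$
When $4\|\boldsymbol\mu_j\|\bar\Lambda_j(z)\le1$, this is the mean value theorem. Otherwise it follows by bounding the two terms separately.

By (3), $[F]_j\|\boldsymbol\mu_j\|\le Cn^{-1/2}[UF]_j$. Since $z$ and $-z$ have the same law, Lemma 4 gives $|\mathbb E\chi|\le C(\|UF\|_{(1)}+\|F\|_{(2)})/n$. ∎

### 3.3 Risk of the Estimators

The term $\Delta$ depends on the assignment, so we bound it without cancellation. Observe that
$$\frac{1+\|\mu_j\|}{\|f_j\|}\le\frac{1+\|f_j\|+\|\nu_j\|}{\|f_j\|}\le\Lambda_j(1+\|\nu_j\|).$$
Combining this with the last bound of Lemma 5 and Cauchy–Schwarz gives, on $\Omega$ and for all $P,F$ holomorphic near $\mathbb A$,
$$|\mathcal D[PF]|\le C\|P\|_{(2)}\mathcal Q(F),\qquad \mathcal Q(F)^2=\frac1N\sum_j\lambda_j^2[F]_j^2,\quad\lambda_j=\frac{\Lambda_j^{10}(1+\|\nu_j\|)}{\sqrt n+[U]_j}. \tag{7}$$

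The next lemma is proved in the appendix.

**Lemma 7 (Truncation).** *If $\|e\|_\infty\le\sigma$, then*
$$\mathbb E[1_\Omega\mathcal Q(E)^2]\le C\sigma^2,\qquad \mathbb E[1_\Omega\mathcal Q(\Delta)^2]\le Ce^{-2(1-\delta)T/n}\big(\sigma^2+\|g\|_2^2\big).$$

**Theorem 8 (Risk Bounds).** *Let $g\in\mathbb R^T$ be arbitrary and $\|e\|_\infty\le\sigma$. For $q$ supported on $[n]$, put $\|q\|_*=\sum_k\sqrt{k+1}\,|q_k|$. For every $p\ge1$ and $K\le T$,*
$$\mathbb E\big(\hat\tau(q)-\tau(q)\big)^2\le C\|q\|_*^2\Big\{\frac{\sigma^2}n+e^{-T/n}\big(\sigma^2+\|g\|_2^2\big)\Big\}+C_pT^{-p}\tau(q)^2, \tag{8}$$
$$\sum_{k<K}\mathbb E(\hat g_k-g_k)^2\le Ce^{2(1+\delta)K/n}\Big\{\sigma^2+e^{-2(1-\delta)T/n}\|g\|_2^2\Big\}+C_pT^{-p}\|g\|_2^2 . \tag{9}$$

*Proof.* The last term of each bound accounts for $\Omega^c$. On $\Omega$, (1) and (4) give
$$\hat\tau(q)-\tau(q)=\operatorname{Re}\mathcal D[\Phi_qE]+\operatorname{Re}\mathcal D[\Phi_q\Delta].$$
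We have $|\Phi_q|\le C\|q\|_1$ on $\mathbb A$, and
$$U\Phi_q=(1-\zeta^T)\sum_kq_k(1+\zeta^{-1}+\dots+\zeta^{-k}).$$
By (2), $\|U\Phi_q\|_{(2)}\le C\|q\|_*$. Hence $\|\Phi_qE\|_{(2)}$ and $\|U\Phi_qE\|_{(1)}$ are both at most $C\|q\|_*\sigma\sqrt n$. Proposition 6 bounds the first term, while (7) and Lemma 7 bound the second. This proves (8).

For a unit vector $\beta\in\mathbb R^K$, let $P=\sum_k\beta_k\zeta^{-k}$. On $\Omega$,
$$\sum_{k<K}\beta_k(\hat g_k-g_k)=\operatorname{Re}\mathcal D[P(E+\Delta)]\le Ce^{(1+\delta)K/n}\big(\mathcal Q(E)+\mathcal Q(\Delta)\big)$$
by (2) and (7). Maximizing over $\beta$ and applying Lemma 7 proves (9). ∎

*Upper bounds in Theorems 1 and 2.* On $\Theta(b,\sigma)$ we have $\|g\|_2^2\le\sigma^2S$, with $S=T^{1+2a}$. For Theorem 1, apply (8) with $L=200$, $n=\lfloor T/((3+2a)\log T)\rfloor$ and $p$ large.

For Theorem 2, choose
$$n=\lceil2T/\log S\rceil,\qquad\text{so that}\qquad\tfrac12\sqrt S\le e^{T/n}\le\sqrt S. \tag{10}$$
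Then (9) gives $\bar{\mathcal R}(\lceil\alpha T\rceil)\le C_{a,\alpha}\,\sigma^2T^{-1}S^{\alpha+2\delta}$. Taking $L$ large makes $\delta$ arbitrarily small. ∎

## 4 Lower Bounds

### 4.1 Reduction to a Polynomial Identity

Give the coordinates of $g/b$ and $e/\sigma$ independent priors with density $\cos^2(\pi s/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. The prior is supported on $\Theta(b,\sigma)$ and is independent of $x$. The following is a form of the van Trees inequality [6].

**Lemma 9.** *Conditionally on $x$, every estimator of $\tau(q)$ has Bayes risk at least $v(q)^2/\pi^2$, where*
$$v(q)^2=\sup_{d\ne0}\frac{\langle q,d\rangle^2}{\|\mathcal T_xd\|_2^2/\sigma^2+\|d\|_2^2/b^2}=\min_w\Big\{\sigma^2\|w\|_2^2+b^2\|\mathcal T_x^\top w-q\|_2^2\Big\}.$$
*If $k$ is the largest index with $q_k\neq0$, then $v(q)\ge|q_k|\,v(u_0)$.*

*Proof.* Given $x$, the joint density of $(g,y)$ is $C^1$ and compactly supported. Consider its score in the direction $d$ of the variable $g$. By independence, its second moment is $\pi^2$ times the denominator above. Integration by parts shows that its product with $\hat\tau-\tau(q)$ has mean $\langle q,d\rangle$. Cauchy–Schwarz gives the risk bound.

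The supremum is the squared norm of the functional $(\mathcal T_xd/\sigma,d/b)\mapsto\langle q,d\rangle$ on a subspace of $\mathbb R^{2T}$. The vectors representing this functional are exactly those of the form $(\sigma w,\,b(q-\mathcal T_x^\top w))$, which gives the minimum.

Finally, delaying $d$ by $k$ steps does not increase the denominator, and it turns the numerator into $q_k^2d_0^2$. ∎

Take $q=u_k$ and $v=v(u_k)$. Let $w$ attain the minimum, and put $r=\mathcal T_x^\top w-u_k$. Define $W=\sum_tw_t\zeta^{-t}$ and $R=\sum_tr_t\zeta^{-t}$. For $t\in[T]$, the coefficient of $\zeta^{-t}$ in $WX$ is $(\mathcal T_x^\top w)_t$. Therefore
$$WX=\zeta^{-k}+R+P,\qquad\|w\|_2\le v/\sigma,\qquad\|r\|_2\le v/b, \tag{11}$$
where $P$ is a polynomial with $P(0)=0$. Both lower bounds follow from this identity.

### 4.2 Short-Term Effects

The next lemma is proved in the appendix.

**Lemma 10 (Two Circles).** *Let $f=2X/\sqrt n$. With probability at least $1/2$, there are $s_1<s_2$ in $[1-\delta,1+\delta]$ such that $s_2-s_1\ge\pi/L$ and $\operatorname{av}_{s_i}\big|\log|f|\big|\le C_1$ for $i=1,2$.*

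**Theorem 11.** *Suppose $4\le\log S\le\sqrt T$, and let $k$ be the largest index with $q_k\ne0$. Then $\mathcal R(q)\ge c\,q_k^2\sigma^2\log S/T$ for an absolute constant $c$.*

*Proof.* Take $L=200$ and $n=\lceil4T/\log S\rceil$, and work on the event of Lemma 10. By Lemma 9, it suffices to show that $v=v(u_0)>\sigma/(H\sqrt n)$ for a large constant $H$. Suppose not.

In (11) for lag zero, set $V=H\sqrt n\,W/2$ and $P_1=H(1+P)$. Then $Vf=P_1+HR$. For $|s-1|\le\delta$,
$$\operatorname{av}_s|HR|\le\frac{\sigma}{b\sqrt n}\,e^{1.1T/n}\le\tfrac12\sqrt{\log S}\;S^{-0.225}\le1 .$$

Write $\mathcal M(F,s)=\operatorname{av}_s\log^+|F|$. Multiplying $F$ by $f$ changes $\log^+|F|$ by at most $\big|\log|f|\big|$. Adding $HR$ changes it by at most $|HR|$. Hence
$$|\mathcal M(V,s_i)-\mathcal M(P_1,s_i)|\le C_1+1,\qquad i=1,2.$$
Since $P_1$ is a polynomial with $P_1(0)=H$, subharmonicity gives
$$\mathcal M(P_1,s_1)\ge\mathcal M(P_1,s_2)\ge\log H .$$
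Since $V$ is holomorphic away from the origin, $\mathcal M(V,s)$ is convex in $s$. With $\beta=s_1/(s_2-s_1)\le L$,
$$\mathcal M(V,0)\ge\mathcal M(V,s_1)+\beta\big\{\mathcal M(V,s_1)-\mathcal M(V,s_2)\big\}\ge\log H-(1+2L)(C_1+1).$$
On the other hand, $\mathcal M(V,0)\le\operatorname{av}_0|V|\le H\sqrt n\,\|w\|_2/2\le1/2$. For large $H$ this is a contradiction. ∎

Taking $S=T^{1+2a}$ completes the proof of Theorem 1.

### 4.3 Long-Term Effects

For long lags we evaluate (11) at zeros of $X$. The next lemma, proved in the appendix, supplies enough of them.

**Lemma 12 (Zeros).** *Choose $n$ as in (10). With probability at least $c$, at least $cN$ cells contain a zero of $X$.*

*Lower bound in Theorem 2.* Work on this event. Fix $k\in[T]$ and put $\tilde v=\sqrt T\,v(u_k)/\sigma$. Then $\sqrt T\|w\|_2\le\tilde v$ and $\|r\|_2\le\tilde v/\sqrt S$. In particular,
$$1=(\mathcal T_x^\top w)_k-r_k\le2\tilde v.$$
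On the unit circle, (11) gives
$$\operatorname{av}_0|P|\le\|w\|_2\|x\|_2+1+\|r\|_2\le4\tilde v .$$
Circular means of $|P|$ increase with the radius, so (2) gives $\|P\|_{(1)}\le C\tilde v$. By (2) and (10), $\|R\|_{(2)}\le Ce^{\delta T/n}\tilde v$.

If cell $j$ contains a zero of $X$, evaluating (11) there gives $e^{(1-\delta)k/n}\le[R]_j+[P]_j$. Sum over these cells and divide by $N$:
$$c\,e^{(1-\delta)k/n}\le\|R\|_{(2)}+\|P\|_{(1)}\le Ce^{\delta T/n}\tilde v .$$
By (10) and Lemma 9, the Bayes risk for $g_k$ is at least
$$c\,\sigma^2T^{-1}S^{k/T-2\delta}. \tag{12}$$
The prior is the same for every $k$. For $\delta<\alpha$, summing over $(\alpha-\delta)T\le k<\alpha T$ gives $\bar{\mathcal R}(\lceil\alpha T\rceil)\ge c\,\sigma^2T^{-1}S^{\alpha-3\delta}$. Since $\delta$ is arbitrarily small, Theorem 2 follows. ∎

## 5 Discussion and Future Work

Linearity and time invariance can replace decay at a logarithmic cost for short-term effects. The estimator for those effects needs no knowledge of $\sigma$, and only an upper bound on the exponent $a$. Our constants are large and we have not tested the estimator numerically, so the results establish rates and not a practical procedure.

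Several questions remain. Chebyshev's inequality turns (8) into confidence intervals when $b$ and $\sigma$ are known, but we have no limit law or data-driven variance estimate. The lower bound (12) holds at each lag, while the matching upper bound holds on average over lags. Finally, the lower bounds concern coin-flip assignment, and we do not know whether another binary design can remove the logarithm.

## References

1. A. Bakshi, A. Liu, A. Moitra, M. Yau. A new approach to learning linear dynamical systems. arXiv:2301.09519, 2023.
2. D. Bini. Parallel solution of certain Toeplitz linear systems. *SIAM J. Comput.*, 1984.
3. I. Bojinov, N. Shephard. Time series experiments and causal estimands: exact randomization tests and trading. *JASA*, 2019.
4. L. Carleson. Interpolations by bounded analytic functions and the corona problem. *Ann. of Math.*, 1962.
5. B. Efron, C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 1981.
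6. R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
7. W. Guo, T. Liang. Experimental design when N equals one. arXiv:2606.28200, 2026.
8. G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*, 1977.
9. E. Kausel, J. Roësset. Frequency domain analysis of undamped systems. *J. Eng. Mech.*, 1992.
10. A. Ledoan, M. Merkli, S. Starr. A universality property of Gaussian analytic functions. *J. Theoret. Probab.*, 2012.
11. B. Ya. Levin. *Lectures on Entire Functions*. AMS, 1996.
12. T. Liang, B. Recht. Randomization inference when N equals one. arXiv:2310.16989, 2023.
13. Z. Lin, P. Ding. Unifying regression-based and design-based causal inference in time-series experiments. arXiv:2510.22864, 2025.
14. L. Ljung. *System Identification: Theory for the User*. Prentice Hall, 1999.
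15. S. Oymak, N. Ozay. Non-asymptotic identification of LTI systems from a single trajectory. arXiv:1806.05722, 2018.
16. Y. Peres, B. Virág. Zeros of the i.i.d. Gaussian power series: a conformally invariant determinantal process. *Acta Math.*, 2005.
17. M. Simchowitz, R. Boczar, B. Recht. Learning linear dynamical systems with semi-parametric least squares. arXiv:1902.00768, 2019.

## A Technical Proofs

### A.1 A Minimum Modulus Inequality

Let $M(f)=\max_{|\xi|\le1}|f(\xi)|$. We use the following form of Cartan's estimate:
$$\int_0^1\log\frac{\|f\|}{m_\rho(f)}\,d\rho\le C\log\frac{\|f\|}{M(f)}. \tag{13}$$

To prove it, rescale $|\xi|<2$ to the unit disc. Factoring out the zeros $\xi_i$ gives
$$\log\frac{\|f\|}{|f(\xi)|}=h(\xi)+\frac12\sum_i\log\Big(1+\frac{(1-|\xi_i|^2)(1-|\xi|^2)}{|\xi-\xi_i|^2}\Big),$$
with $h\ge0$ harmonic. Let $\xi_*$ maximize $|f|$ on $|\xi|\le1/2$. Harnack's inequality gives $h\le9h(\xi_*)$ on that disc.

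At $\xi_*$, the $i$th logarithm is at least $c(1-|\xi_i|)$. On $|\xi|=\rho$, it is at most $\log\big(1+(1-|\xi_i|^2)/(\rho-|\xi_i|)^2\big)$. The integral of this bound over $\rho\in[0,1/2]$ is at most $C(1-|\xi_i|)$, as one sees by separating the cases $|\xi_i|\le3/4$ and $|\xi_i|>3/4$. Summing over $i$ proves (13).

### A.2 Proof of Lemma 4

For $|\xi|\le3$, the Rademacher sum $\nu_j(\xi)$ has second moment at most $C$. Khintchine's inequality and the bound $\|\nu_j\|^p\le\pi^{-1}\iint_{|\xi|<3}|\nu_j|^p$ give $\mathbb E\|\nu_j\|^p\le C_p$.

We next show that, for every integer $l\ge1$,
$$\mathbb P\big(M(f_j)\le\epsilon\big)\le C_l\,\epsilon^l\qquad\text{for }\epsilon\ge n^{-1/2}. \tag{14}$$
We use the following theorem of Halász [8].

> Suppose $h_0,\dots,h_{n-1}\in\mathbb R^l$, and for every unit vector $\beta$ at least $n/4$ of them satisfy $|\langle h_t,\beta\rangle|\ge1$. Then $\sum_tz_th_t$ lies in any given unit ball with probability at most $C_ln^{-l/2}$.

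We may assume $n\ge8l$. Let $\theta=2\pi j/N$. One of the sequences $\cos\theta t$ and $\sin\theta t$ has modulus at least $2^{-1/2}$ for half of all $t\in[n]$. Call that sequence $\psi_t$, and set
$$h_t=\psi_t\,e^{-t/n}\big(1,t/n,\dots,(t/n)^{l-1}\big).$$
Consider a real polynomial of degree below $l$ whose coefficient vector has unit norm. By the Remez inequality, the subset of $[0,1]$ where its modulus is below $c_l$ has length at most $1/8$. That subset consists of at most $l$ intervals, so it contains at most $n/8+l$ of the points $t/n$. The vectors $h_t$, multiplied by a constant depending on $l$, thus satisfy Halász's hypothesis.

Condition on $(z_t)_{t\ge n}$. We have
$$\nu_j^{(k)}(0)=(2\pi i/L)^k\,n^{-1/2}\sum_tz_t(t/n)^ke^{-t/n}e^{i\theta t}. \tag{15}$$
By Cauchy's estimates, the event $M(f_j)\le\epsilon$ confines $\sum_{t<n}z_th_t$ to a fixed ball of radius $C_l\epsilon\sqrt n$. Covering this ball by $C_l(\epsilon\sqrt n)^l$ balls of constant radius proves (14).

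By (3), $\|\mu_j\|\le C|\mu_j(0)|\le C(M(f_j)+\|\nu_j\|)$, so $\|f_j\|$ obeys a bound of the same form. Inequality (13) gives $\|f\|/m(f)\le(\|f\|/M(f))^C$. Therefore
$$\Lambda_j\le C(1+\Xi_j)^C,\qquad\Xi_j=\frac{1+\|\nu_j\|}{M(f_j)}.$$
For $1\le s\le n$,
$$\mathbb P(\Xi_j>s)\le\mathbb P\big(1+\|\nu_j\|>\sqrt s\big)+\mathbb P\big(M(f_j)<s^{-1/2}\big)\le C_ls^{-l/2}.$$
Since $l$ is arbitrary, the tail bound for $\Lambda_j$ follows. Integrating it gives the moment bound. A union bound over the $Ln$ cells, with $n\ge\sqrt T$, bounds $\mathbb P(\Omega^c)$. ∎

### A.3 Proof of Lemma 5

First suppose $1/2<\|f\|<2$, so that $|f'|\le C$ on $|\xi|\le1$. Write $m_\rho=m_\rho(f)$. At angular distance $\theta$ from a minimizing point, $|f|\le m_\rho+C|\theta|$. The mean of $|f|^{-2}$ on the circle thus lies between $c/m_\rho$ and $m_\rho^{-2}$, and
$$m_\rho^8\le\omega_\rho(f)\le Cm_\rho^4 .$$

Where $m_\rho>0$, the $l$th derivative of that mean with respect to $f$ is at most $C_lm_\rho^{-l}$ times the mean itself. The chain rule gives
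$$\|\nabla^l\omega_\rho\|+\big\|\nabla^l\big(\omega_\rho/f(\xi)\big)\big\|\le Cm_\rho^{3-l},\qquad0\le l\le3 .$$
Since $m_\rho$ is 1-Lipschitz in $f$, both maps extend by zero to $C^2$ maps across $\{m_\rho=0\}$. Their second derivatives are locally Lipschitz, uniformly in $\rho$ and $\xi$. This justifies differentiating under the integrals here and in Proposition 6.

The function $\rho\mapsto m_\rho$ is $C$-Lipschitz, so $\int_I\omega_\rho\,d\rho\ge c\,m(f)^9$. By the quotient rule, the two maps in the lemma are bounded by $Cm(f)^{-9}$, and their first two derivatives by $Cm(f)^{-27}$.

The maps are homogeneous of degrees $0$ and $-1$. The general bounds follow by rescaling, because $\|f\|/m(f)$ and $1/\|f\|$ are both at most $\Lambda(f)$. ∎

### A.4 Proof of Lemma 7

Lemma 4 gives $\mathbb E[1_\Omega\lambda_j^4]\le C(\sqrt n+[U]_j)^{-4}$. The first claim follows from $\|E\|_{(2)}^2\le Cn\sigma^2$.

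For the second, let $\Delta_0$ be the part of $GZ$ of degree at least $T$. The corresponding part of $GU$ is $\zeta^T(G(1)-G)/(1-\zeta)$. Also $2y_{T-1}=G(1)+\eta$, where $\eta=\sum_kg_kz_{T-1-k}+2e_{T-1}$. The terms in $G(1)$ cancel, leaving
$$2\Delta=-\Delta_0+\frac{\zeta^T}{1-\zeta}\,(G+\eta).$$
Put $\varepsilon=e^{-(1-\delta)T/n}$. By (3),
$$[\Delta]_j\le[\Delta_0]_j+\varepsilon\,[U]_j\big([G]_j+|\eta|\big).$$

Each coefficient of $\Delta_0$ has second moment at most $\|g\|_2^2$, so (2) gives $\mathbb E\|\Delta_0\|_{(2)}^2\le Cn\varepsilon^2\|g\|_2^2$. The function $\Delta_0\circ\zeta_j$ is a Rademacher sum in a Banach space. The Kahane–Khintchine inequality therefore gives $(\mathbb E[\Delta_0]_j^4)^{1/2}\le C\,\mathbb E[\Delta_0]_j^2$. By Cauchy–Schwarz, the first term contributes at most $C\varepsilon^2\|g\|_2^2$ to $\mathbb E[1_\Omega\mathcal Q(\Delta)^2]$.

In the second term, the denominator of $\lambda_j$ absorbs $[U]_j$. The bounds $\|G\|_{(2)}\le C\|g\|_2$ and $(\mathbb E\eta^4)^{1/2}\le C(\sigma^2+\|g\|_2^2)$ finish the proof. ∎

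### A.5 Proof of Lemma 10

By (13) and $m(f_j)\le M(f_j)$,
$$\iint_{|\xi|<1}\big|\log|f_j|\big|\le\pi\big|\log\|f_j\|\big|+C\log\Lambda_j\le C(\|f_j\|+\Lambda_j).$$
By (2), $N^{-1}\sum_j\|f_j\|\le C$ for every assignment.

The images of the squares $|\operatorname{Re}\xi|,|\operatorname{Im}\xi|\le1/2$ tile the band $|s-1|\le\pi/L$. Let $J$ be the average of $\operatorname{av}_s\big|\log|f|\big|$ over this range of $s$. Lemma 4 gives $\mathbb E[1_\Omega J]\le C$, so $J$ is bounded by a constant with probability at least $1/2$. On that event, averaging provides a suitable $s_1$ in the first quarter of the range and a suitable $s_2$ in the last quarter. ∎

### A.6 Proof of Lemma 12

Consider the cells with $\theta=2\pi j/N\in[\pi/4,3\pi/4]$. On them $\|\mu_j\|\le Cn^{-1/2}$. For $l=0,1,2$, Riemann sums and summation by parts give
$$\frac1n\sum_{t<T}(t/n)^le^{-2t/n}\to\int_0^\infty s^le^{-2s}ds,\qquad\frac1n\sum_{t<T}(t/n)^le^{-2t/n}e^{2i\theta t}=O(1/n).$$
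By (15) and Lyapunov's central limit theorem, $(f_j(0),f_j'(0))$ converges in law to a nondegenerate Gaussian vector in $\mathbb C^2$. The limit is the same along every sequence of such cells.

Fix a small $\epsilon>0$. For large $T$, uniformly over these cells,
$$\mathbb P\big(|f_j(0)|<\epsilon,\ |f_j'(0)|>1,\ \|f_j\|\le\epsilon^{-1/2}\big)\ge c\epsilon^2-C\epsilon^3>0,$$
where the last term uses the sixth moment of $\|\nu_j\|$. On this event, for $|\xi|=2\epsilon$,
$$|f_j(\xi)-f_j'(0)\xi|\le\epsilon+2\epsilon^{3/2}<|f_j'(0)\xi|.$$
Rouché's theorem gives a zero in the cell. The expected fraction of cells containing a zero is thus at least a constant $c_0>0$. That fraction lies in $[0,1]$, so it is at least $c_0/2$ with probability at least $c_0/2$. ∎

### A.7 Proof of Corollary 3

For $a>-1/2$, the class lies between $\Theta(\sigma T^{\min(a,0)},\sigma)$ and $\Theta(\sigma T^{\max(a,0)},\sigma)$, so Theorem 1 applies.

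For $a<-1/2$, we have $\|g\|_2^2\le C_a\sigma^2$. With $T'=T-k-1$, estimate $g_k$ by
$$\frac2{T'}\sum_{t=1}^{T'}z_t\,(y_{t+k}-y_{t-1}).$$
The part quadratic in $z$ has mean $g_k$ and variance at most $8\|g\|_2^2/T'$. The linear part has mean zero and coefficients bounded by $(k+5)\sigma/T'$. Summing over the support of $q$ gives risk $O(\sigma^2/T)$.

For the lower bound, choose $k$ with $q_k\ne0$ and set all other coordinates of $g$ to zero. The proof of Lemma 9, with $d=u_k$ and $b=\sigma(1+k)^a$, gives risk at least $\pi^{-2}q_k^2\sigma^2/\big(T+(1+k)^{-2a}\big)$. ∎
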